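# A necessary and sufficient condition for bounded penalty parameters in global Augmented Lagrangian methods on compact infeasible problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the constraints of a Nonlinear Programming problem are incompatible, one may look for a minimizer of the objective function among the points of least infeasibility. Birgin, Martínez, and Prudente proved that an Augmented Lagrangian method with globally solved subproblems finds such points. On infeasible problems, however, their method discards the multipliers and sends the penalty parameter to infinity. We prove the same optimality property, for continuous and possibly nonconvex data, for a method that increases the penalty parameter only when a computable test fails. Among problems with a compact non-relaxable set, we characterize those on which a deterministic method with this property, based only on Augmented Lagrangian subproblems, can keep the penalty parameter bounded. With one fixed choice of its parameters, the new method keeps it bounded on all such problems whose data are subanalytic or convex. For subanalytic data and convex constraints, this covers almost every right-hand side, even if the objective function is nonconvex.

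**Key words:** Nonlinear Programming, least constraint violation, Augmented Lagrangians, penalty parameters, global optimization.

## 1 Introduction

We consider minimization problems whose constraints may be incompatible. Some constraints, represented by a set $\Omega$, cannot be relaxed. The others may be violated, and the goal is to minimize the objective function among the points of $\Omega$ at which the sum of squared violations is least [6, 8].

The basic result for nonconvex problems is Theorem 2.4 of Birgin, Martínez, and Prudente [6]. It states that the limit points of a safeguarded Augmented Lagrangian method [1, 5] achieve this goal, provided that the subproblems are solved globally and the multipliers are set to zero whenever they leave a given box. On an infeasible problem that method eventually becomes the quadratic penalty method, and its penalty parameter tends to infinity. Later work on nonconvex problems deals with the detection of infeasibility [12] and with its minimization under growing safeguards [4].

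More is known in the convex case. Chiche and Gilbert [7], Dai and Zhang [9], and Andrews, Carpentier, and Taylor [2] proved, in increasing generality, that the classical method of multipliers solves the closest feasible problem without driving the penalty parameter to infinity. The rate is linear for convex quadratic programs [7]. The ill-conditioning that unbounded penalty parameters cause in [6] is pointed out in [2]. For feasible nonconvex problems, finite penalty parameters are related to Augmented Lagrangian duality [10, 16]. We know of no result that gives the conclusion of [6, Theorem 2.4] with bounded penalty parameters on infeasible nonconvex problems.

In this paper we determine when this is possible. We call a problem *tight* if convex combinations of constraint residuals cannot reduce the least violation, and the problem shifted by that violation has no duality gap for some finite penalty parameter. Multipliers need not exist. All our results assume, as [6, Theorem 2.4] does, that the subproblems are solved globally up to given tolerances.

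In Section 2 we define an algorithm and prove that it satisfies the conclusion of [6, Theorem 2.4] for continuous data and closed $\Omega$. In Section 3 we show that, with suitable parameters, its penalty parameter is bounded on any given tight problem. One fixed choice of parameters serves for all tight subanalytic problems and all convex problems with compact $\Omega$. In Section 4 we prove that, for compact $\Omega$, tightness is also necessary, for every deterministic method that has the optimality property and sees the problem only through its subproblems. We also examine generic right-hand sides, and show that no single such method has bounded penalty parameters on all tight problems. In Section 5 we obtain linear convergence for linear constraints, a Lipschitz subanalytic objective function, and almost every right-hand side, if the penalty parameter is large and the tolerances decrease geometrically. Section 6 contains final remarks.

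Several ingredients are known. The duality used here is that of Rockafellar [16]. Comparing the iteration with that of the shifted problem is the approach of [7, 9]. Steps other than the classical one in the multiplier update are discussed in [3]. Multipliers are used in [15] to solve a penalty problem through subproblems with a smaller penalty parameter. The lower bounds are resisting-oracle arguments in the style of [14].

**Notation.** The symbol $\|\cdot\|$ stands for the Euclidean norm, and $v_+$ for the componentwise positive part of a vector $v$. "Almost every" refers to Lebesgue measure.

## 2 Conceptual algorithm and global optimality

Consider the problem

$$\text{Minimize } f(x) \ \text{ subject to } \ h(x)=0,\ \ g(x)\le 0,\ \ x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $g:\mathbb R^n\to\mathbb R^p$ are continuous, and $\Omega$ is nonempty and closed. Define

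$$c(x)=(h(x),g(x)_+),\qquad \Gamma(x)=\tfrac12\|c(x)\|^2,\qquad P_T(x)=f(x)+T\,\Gamma(x).$$

Whether or not (1) is feasible, we wish to solve

$$\text{Minimize } f(x) \ \text{ subject to } \ x\in\operatorname{Argmin}_{\Omega}\Gamma. \tag{2}$$

The *residuals* of $x\in\Omega$ are the elements of

$$U(x)=\{(h(x),z)\in\mathbb R^{m+p}\mid z\ge g(x)\}.$$

The shortest one is $c(x)$. For $\rho>0$ and $\lambda\in\mathbb R^{m+p}$, the Augmented Lagrangian is

$$L_\rho(x,\lambda)=\min_{u\in U(x)}\Big\{f(x)+\lambda^Tu+\frac\rho2\|u\|^2\Big\}. \tag{3}$$

The minimum is attained at the vector with components $h_i(x)$ and $\max\{g_i(x),-\lambda_{m+i}/\rho\}$. Thus (3) is the function used in [6], minus the constant $\|\lambda\|^2/(2\rho)$. Note that $L_\rho(x,0)=P_\rho(x)$.

A subproblem with parameter $\rho$ gives lower bounds for penalty problems with larger parameters.

**Lemma 2.1.** *For all $x\in\Omega$, $\lambda\in\mathbb R^{m+p}$, and $\rho,t>0$,*
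$$L_\rho(x,\lambda)-\frac{\|\lambda\|^2}{2t}\le P_{\rho+t}(x).$$

*Proof.* Take $u=c(x)$ in (3) and use $\lambda^Tu\le\|\lambda\|^2/(2t)+t\|u\|^2/2$. $\square$

The algorithm uses these bounds to decide whether the multipliers are doing the work of a larger penalty parameter. It proceeds in *cycles*, during which $\rho$ is constant. The index $j$ counts the iterations of the current cycle, and $k$ counts all iterations.

**Algorithm 2.1.**

Let $\rho_1\ge1$, $\gamma>1$, and $\kappa>0$, and let $\{\delta_j\}_{j\ge0}$ be a positive sequence that tends to zero. Set $k\leftarrow1$, $j\leftarrow0$, $\rho\leftarrow\rho_1$, and $\lambda^0\leftarrow0$.

**Step 1.** Compute a trial point $y^j\in\Omega$ by solving, with tolerance $\varepsilon_j\ge0$,
$$\text{Minimize } L_\rho(x,\lambda^j)\ \text{ subject to }\ x\in\Omega. \tag{4}$$
Let $u^j\in U(y^j)$ attain the minimum that defines $L_\rho(y^j,\lambda^j)$.

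**Step 2.** Set $T_j=\rho+j\rho/2$ and
$$D_j=L_\rho(y^j,\lambda^j)-\varepsilon_j-\frac{\|\lambda^j\|^2}{j\rho}, \tag{5}$$
omitting the last term if $j=0$.

**Step 3.** Compute
$$\Delta_j=\min_{0\le i,\ell\le j}\Big\{P_{T_i}(y^\ell)-D_i+\frac1{T_i}\Big\}. \tag{6}$$
Let $(i,\ell)$ be the lexicographically first pair that attains the minimum. Define $x^k=y^\ell$, $E_k=\Delta_j$, and $\rho_k=\rho$.

**Step 4.** If
$$\Delta_j\le\delta_j\quad\text{and}\quad\|u^j-u^0\|^2\le\frac{\kappa j}{\sqrt\rho}, \tag{7}$$
set
$$\lambda^{j+1}=\lambda^j+\frac\rho2u^j \tag{8}$$
and $j\leftarrow j+1$. Otherwise, start a new cycle with $\rho\leftarrow\gamma\rho$, $j\leftarrow0$, and $\lambda^0\leftarrow0$. In both cases, set $k\leftarrow k+1$ and go to Step 1.

The vector (8) is the midpoint between $\lambda^j$ and the classical first-order update, so the multipliers of the inequality constraints remain nonnegative. No bounds are imposed on the multipliers. The first test in (7) ensures optimality. The second one ends unpromising cycles early (see Proposition 4.1).

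**Assumption 2.1.** *At Step 1,*
$$L_\rho(y^j,\lambda^j)\le L_\rho(x,\lambda^j)+\varepsilon_j\quad\text{for all }x\in\Omega, \tag{9}$$
*and the tolerances of each cycle satisfy $\sum_j\varepsilon_j\le1/\rho$.*

Points satisfying (9) exist, for example, if $f$ is bounded below on $\Omega$ and $\varepsilon_j>0$. Assumption 2.1 is in force whenever Algorithm 2.1 is mentioned below.

**Theorem 2.1.** *Let $\{x^k\}$ be generated by Algorithm 2.1. Then $E_k\le2/\rho_k$ for all $k$, $\lim_{k\to\infty}E_k=0$, and every limit point of $\{x^k\}$ is a global solution of (2).*

*Proof.* The choice $i=\ell=0$ in (6) gives $\Delta_j\le\varepsilon_0+1/\rho\le2/\rho$. Hence $E_k\to0$ if $\rho_k\to\infty$. Otherwise the last cycle is infinite, and $E_k\to0$ by (7).

By (5), (9), and Lemma 2.1, we have $D_i\le\inf_\Omega P_{T_i}$. In particular, $P_{T_i}(y^\ell)-D_i\ge0$. So, by (6), for each $k$ there is $T\ge1/E_k$ such that
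$$f(x^k)+T\,\Gamma(x^k)\le f(x)+T\,\Gamma(x)+E_k\quad\text{for all }x\in\Omega. \tag{10}$$
Let $x^*\in\Omega$ be the limit of a subsequence. Dividing (10) by $T$ and passing to the limit, we get $\Gamma(x^*)\le\Gamma(x)$ for all $x\in\Omega$. If $x$ minimizes $\Gamma$ on $\Omega$, then $\Gamma(x^k)\ge\Gamma(x)$, and (10) gives $f(x^k)\le f(x)+E_k$. Therefore $f(x^*)\le f(x)$. $\square$

## 3 Bounded penalty parameters

**Definition 3.1.** *Suppose that (2) has a solution $x^*$, and write $f^*=f(x^*)$ and $\bar u=c(x^*)$. For $R>0$, define*
$$\eta_R(\lambda)=f^*-\inf_{x\in\Omega,\ u\in U(x)}\Big\{f(x)+\lambda^T(u-\bar u)+\frac R2\|u-\bar u\|^2\Big\}\in[0,\infty].$$
*Problem (1) is $R$-tight if*

**(C1)** *$\bar u^T(u-\bar u)\ge0$ for all $x\in\Omega$ and $u\in U(x)$;*

**(C2)** *$\inf_\lambda\eta_R(\lambda)=0$.*

*It is tight if it is $R$-tight for some $R>0$.*

Condition (C1) says that $\bar u$ is the shortest vector in the convex hull of all residuals. It implies that $c$ equals $\bar u$ at every minimizer of $\Gamma$ on $\Omega$, so the definition does not depend on $x^*$. Condition (C2) says that the problem shifted by $\bar u$ has no duality gap for the penalty parameter $R$.

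We write $\Gamma^*=\min_\Omega\Gamma$. For an $R$-tight problem and real $s\ge1$, define
$$\theta(s)=\inf_\lambda\Big\{\eta_R(\lambda)+\frac{1+\|\lambda\|^2}{s}\Big\}. \tag{11}$$
This function is finite and nonincreasing, satisfies $\theta(s)\ge1/s$, and tends to zero by (C2).

**Lemma 3.1.** *Assume that (1) is $R$-tight, and let $j$ be an index reached in a cycle with $\rho\ge\max\{4R,2\}$. Then:*

*(a) $\|u^j-u^0\|^2\le32\,\theta(1)\,j/\rho$.*

*(b) $\Delta_j\le8\,\theta(s)+18\,s\,\theta(N)$ for all positive integers $s$ and $N$ such that $2s\le N$ and $2N\le j+1$.*

*Proof.* Put $\alpha=\rho/2\ge1$, so that $T_i=(i+2)\alpha$. Let $e^i=u^i-\bar u$ and $\nu^i=\alpha\sum_{\ell<i}e^\ell$. By (8), $\lambda^i=i\alpha\bar u+\nu^i$. Define
$$A_i=f(y^i)-f^*+T_i\,\bar u^Te^i,\qquad Q_i=L_\rho(y^i,\lambda^i)-\big(f^*+(\lambda^i)^T\bar u+\alpha\|\bar u\|^2\big).$$
Expanding $L_\rho(y^i,\lambda^i)$ and using (9) with $x=x^*$, we obtain
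$$Q_i=A_i+(\nu^i)^Te^i+\alpha\|e^i\|^2\le\varepsilon_i. \tag{12}$$

Take $\hat\lambda$ such that $\eta=\eta_R(\hat\lambda)$ is finite. By (C1) and $R/2\le\alpha/4$,
$$A_i\ge f(y^i)-f^*\ge-\eta-\hat\lambda^Te^i-\frac\alpha4\|e^i\|^2.$$
Since $\nu^{i+1}=\nu^i+\alpha e^i$, it follows that
$$Q_i\ge-\eta+\frac{\|\nu^{i+1}-\hat\lambda\|^2-\|\nu^i-\hat\lambda\|^2}{2\alpha}+\frac\alpha4\|e^i\|^2.$$
Adding these inequalities, we get, for every $M\le j+1$,
$$\sum_{i<M}(\varepsilon_i-Q_i)+\frac\alpha4\sum_{i<M}\|e^i\|^2+\frac{\|\nu^M-\hat\lambda\|^2}{2\alpha}\le1+M\eta+\|\hat\lambda\|^2. \tag{13}$$
All the terms on the left are nonnegative. For any $s\ge1$ with $M\le2s$, the right-hand side is at most $2s[\eta+(1+\|\hat\lambda\|^2)/s]$. Using $\|\nu^M\|^2\le2\|\nu^M-\hat\lambda\|^2+2\|\hat\lambda\|^2$ and taking the infimum over $\hat\lambda$, we conclude that, whenever $M\le\min\{j+1,2s\}$,
$$\sum_{i<M}(\varepsilon_i-Q_i)\le2s\theta(s),\qquad\alpha\sum_{i<M}\|e^i\|^2\le8s\theta(s),\qquad\frac{\|\nu^M\|^2}{2\alpha}\le5s\theta(s). \tag{14}$$

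Part (a) is trivial for $j=0$. For $j\ge1$, (14) with $M=j+1$ and $s=j$ gives
$$\|u^j-u^0\|^2\le2\|e^j\|^2+2\|e^0\|^2\le16\,j\,\theta(1)/\alpha,$$
which is (a).

To prove (b), we first find a good lower bound $D_i$. For $i\ge1$, completing the square in (5) gives
$$D_i=f^*+T_i\Gamma^*-(\varepsilon_i-Q_i)-\frac{\|\nu^i\|^2}{2\alpha i}.$$
By (14), some $i\in\{s,\dots,2s-1\}$ satisfies $\varepsilon_i-Q_i\le2\theta(s)$. For this index,
$$D_i\ge f^*+T_i\Gamma^*-7\theta(s),\qquad 1/T_i\le1/s\le\theta(s),\qquad T_i\le3\alpha s. \tag{15}$$

Next we find a good trial point. Let $\ell\in\{N,\dots,2N-1\}$. We have $T_i\le T_\ell$, $\bar u^Te^\ell\ge0$, and $\Gamma(y^\ell)\le\|u^\ell\|^2/2$. Hence
$$P_{T_i}(y^\ell)-f^*-T_i\Gamma^*\le A_\ell+\frac{3s}2\,\alpha\|e^\ell\|^2. \tag{16}$$
By (12),
$$A_\ell\le\varepsilon_\ell+\frac{\|\nu^\ell\|^2-\|\nu^{\ell+1}\|^2}{2\alpha}.$$
Therefore, by (14) with $N$ in place of $s$, the right-hand sides of (16) add up to at most
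$$1+5N\theta(N)+12sN\theta(N)\le18sN\theta(N).$$
One of them is at most $18s\theta(N)$. Together with (15), this proves (b). $\square$

**Theorem 3.1.** *Assume that (1) is $R$-tight. Then there exist $\kappa$ and $\{\delta_j\}$ for which every run of Algorithm 2.1 satisfies*
$$\rho_k\le\max\{\rho_1,\,2\gamma,\,4\gamma R\}\quad\text{for all }k.$$

*Proof.* For $j\ge3$, let $\delta_j$ be the least of the bounds in Lemma 3.1(b). For each fixed $s$ we have $\limsup_j\delta_j\le8\theta(s)$, so $\delta_j\to0$. Take $\delta_0=\delta_1=\delta_2=1$ and $\kappa=32\theta(1)$. By Lemma 3.1 and $\Delta_j\le2/\rho$, the test (7) never fails in a cycle with $\rho\ge\max\{4R,2\}$. $\square$

The parameters in Theorem 3.1 depend on the problem. We now show that the single choice
$$\delta_j=1/\sqrt{\log(j+2)} \tag{17}$$
serves for large classes of problems. Convex problems need a separate estimate, because we have no rate for $\theta$ in that case.

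**Lemma 3.2.** *Assume that $\Omega$, $f$, and $g_1,\dots,g_p$ are convex, $h$ is affine, $f$ is bounded below on $\Omega$, and $\Gamma$ has a minimizer $\bar x$ on $\Omega$. Let $H=f(\bar x)-\inf_\Omega f+5$. Then every index $J$ reached in a cycle satisfies $\|u^J-u^0\|^2\le4HJ/\rho$. Moreover, if $J$ exceeds an absolute constant,*
$$\Delta_J\le\frac{3(H+1)}{\log J}+\frac2{\sqrt J}.$$

*Proof.* Let $\alpha=\rho/2$ and $d^j=u^{j+1}-u^j$. The pair $(y^j,u^j)$ minimizes
$$\psi_j(x,u)=f(x)+(\lambda^j)^Tu+\alpha\|u\|^2,$$
up to $\varepsilon_j$, on the convex set $\{(x,u)\mid x\in\Omega,\ u\in U(x)\}$. Comparing it with the midpoint between $(y^j,u^j)$ and $(y^{j+1},u^{j+1})$, we obtain
$$\psi_j(y^{j+1},u^{j+1})-\psi_j(y^j,u^j)\ge\frac\alpha2\|d^j\|^2-2\varepsilon_j.$$
The same holds with $j$ and $j+1$ interchanged. Adding both inequalities gives $-\alpha(u^j)^Td^j\ge\alpha\|d^j\|^2-2\varepsilon_j-2\varepsilon_{j+1}$, that is,
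$$\frac\alpha2\|d^j\|^2\le\frac\alpha2\big(\|u^j\|^2-\|u^{j+1}\|^2\big)+2\varepsilon_j+2\varepsilon_{j+1}.$$
Since $u^0=c(y^0)$ and $\|u^J\|^2/2\ge\Gamma^*$,
$$\frac\alpha2\sum_{j<J}\|d^j\|^2\le\alpha\big(\Gamma(y^0)-\Gamma^*\big)+4. \tag{18}$$
By (9), $\rho(\Gamma(y^0)-\Gamma^*)\le H-4$. So the right-hand side of (18) is at most $H$, and the first claim follows from the Cauchy–Schwarz inequality.

Now define $F_j=D_j+\varepsilon_j$, $G_0=0$, and $G_j=\|\lambda^j-j\alpha u^j\|^2/(2j\alpha)$ for $j\ge1$. Then
$$P_{T_j}(y^j)\le f(y^j)+\frac{T_j}2\|u^j\|^2=D_j+\varepsilon_j+G_j. \tag{19}$$
By (3), (8), and (9),
$$L_\rho(y^{j+1},\lambda^{j+1})\ge L_\rho(y^j,\lambda^j)-\varepsilon_j+\alpha(u^j)^Tu^{j+1}.$$
A direct expansion, in which the second fraction is omitted if $j=0$, shows that
$$\frac{\|\lambda^{j+1}\|^2}{2(j+1)\alpha}-\frac{\|\lambda^j\|^2}{2j\alpha}=\frac\alpha2\|u^j\|^2-\frac{G_j}{j+1}.$$
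Subtracting, and using $2(u^j)^Tu^{j+1}-\|u^j\|^2=\|u^{j+1}\|^2-\|d^j\|^2$, we get
$$F_{j+1}-F_j\ge\alpha\Gamma^*-\frac\alpha2\|d^j\|^2+\frac{G_j}{j+1}-\varepsilon_j.$$
We add these inequalities for $j<J$. Since $F_0=P_\rho(y^0)$ and $F_J\le P_{T_J}(\bar x)+\varepsilon_J$, (18) yields
$$\sum_{j<J}\frac{G_j}{j+1}\le f(\bar x)-f(y^0)-(\rho-\alpha)\big(\Gamma(y^0)-\Gamma^*\big)+5\le H.$$
For large $J$, the numbers $1/(j+1)$ with $\sqrt J\le j<J$ add up to at least $(\log J)/3$. So one of these indices satisfies $G_j+\varepsilon_j\le3(H+1)/\log J$. It also satisfies $1/T_j\le2/\sqrt J$, and the second claim follows from (19). $\square$

We say that problem (1) is *subanalytic* if $\Omega$ is compact and the restrictions of $f$, $h$, and $g$ to $\Omega$ have subanalytic graphs. This includes polynomial and real-analytic functions on a box. Bounded subanalytic sets are definable in the polynomially bounded o-minimal structure $\mathbb R_{\rm an}$. We use three standard facts about this structure [11].

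**(S1)** Sets and functions obtained from definable ones by polynomial inequalities, logical connectives, and quantifiers over real variables are definable.

**(S2)** A definable function of $s\ge1$ that tends to zero as $s\to\infty$ is $O(s^{-\beta})$ for some $\beta>0$.

**(S3)** If $\varphi:B\subseteq\mathbb R^d\to\mathbb R$ is definable, then almost every point of $B$ has a neighborhood, contained in $B$, on which $\varphi$ is of class $C^2$.

**Theorem 3.2.** *Run Algorithm 2.1 with (17) and arbitrary $\rho_1\ge1$, $\gamma>1$, and $\kappa>0$. Assume that one of the following conditions holds:*

*(a) the problem is $R$-tight and the infimum in (C2) is attained;*

*(b) the problem is tight and subanalytic;*

*(c) the problem satisfies the hypotheses of Lemma 3.2.*

*Then there exists $\bar\rho$ such that no cycle with $\rho\ge\bar\rho$ ends. In particular, $\{\rho_k\}$ is bounded.*

*Proof.* In case (a), $\theta(s)=O(1/s)$. In case (b), $\theta$ is definable by (S1), so (S2) applies. In both cases $\theta(s)=O(s^{-\beta})$ for some $\beta\in(0,1]$. Taking $N=\lfloor(j+1)/2\rfloor$ and $s=\lfloor N^{\beta/2}\rfloor$ in Lemma 3.1(b), we obtain $\Delta_j=O(j^{-\beta^2/2})$, uniformly over the cycles with $\rho\ge\max\{4R,2\}$.

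Using this bound and Lemma 3.1(a), or Lemma 3.2 in case (c), we find constants $j_0$ and $H'$ with the following property. In every cycle with sufficiently large $\rho$, we have $\Delta_j\le\delta_j$ for $j\ge j_0$, and $\|u^j-u^0\|^2\le H'j/\rho$ for all $j$. If, in addition, $\rho\ge\max\{2/\delta_{j_0},(H'/\kappa)^2\}$, then $\Delta_j\le2/\rho\le\delta_j$ for $j<j_0$, and the second test in (7) always holds. Such a cycle never ends. $\square$

## 4 Necessity of tightness

In this section $\Omega$ is compact. We compare Algorithm 2.1 with all other ways of choosing multipliers and penalty parameters.

**Definition 4.1.** *An Augmented Lagrangian method is a deterministic procedure that, at each iteration, chooses $\rho>0$, $\lambda\in\mathbb R^{m+p}$, and $\varepsilon\ge0$; receives a point that minimizes $L_\rho(\cdot,\lambda)$ on $\Omega$ up to $\varepsilon$, with the values of $f$, $h$, and $g$ at that point; and returns an iterate. It has no other information on $f$, $h$, $g$, or $\Omega$. The method is reliable if, for every problem with compact $\Omega$ and all admissible answers, its iterates belong to $\Omega$ and their limit points solve (2).*

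By Theorem 2.1, Algorithm 2.1 with prescribed tolerances is reliable.

Let $C=\bigcup_{x\in\Omega}U(x)$, and let $K$ be its convex hull. Since $C$ is the sum of a compact set and the cone $W=\{0\}\times\mathbb R^p_+$, the set $K$ is closed. Let $\hat u$ be its shortest vector. Define
$$v(u)=\min\{f(x)\mid x\in\Omega,\ u\in U(x)\},$$
with $v(u)=\infty$ if $u\notin C$. This function is lower semicontinuous and bounded below.

**Lemma 4.1.** *Condition (C1) holds if and only if $\hat u\in C$. The problem is $R$-tight if and only if*
$$\sum_i\omega_i\Big[v(u_i)+\frac R2\|u_i-\hat u\|^2\Big]\ge v(\hat u) \tag{20}$$
*for every finite convex combination $\hat u=\sum_i\omega_iu_i$ of points $u_i\in C$.*

*Proof.* Condition (C1) means that $\bar u=\hat u$. Since $\bar u$ is a shortest vector of $C$, this is equivalent to $\hat u\in C$. If $\hat u\notin C$, both tightness and (20) fail.

Suppose that $\hat u=\bar u$. Every $x\in\Omega$ with $\bar u\in U(x)$ minimizes $\Gamma$, so $v(\bar u)=f^*$. The function $w(u)=v(u)+\frac R2\|u-\bar u\|^2$ is proper and lower semicontinuous, and $w(u)/\|u\|\to\infty$ as $\|u\|\to\infty$. The convex hull of such a function is proper and lower semicontinuous [17, Corollary 3.47], so it equals the biconjugate of $w$. Hence the infimum of the left-hand side of (20) is
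$$\sup_\lambda\inf_u\{w(u)+\lambda^T(u-\bar u)\}=f^*-\inf_\lambda\eta_R(\lambda).$$
Thus (20) holds for all convex combinations exactly when (C2) holds. $\square$

In particular, if $\hat u$ is an extreme point of $K$, the problem is $R$-tight for all $R>0$, whatever the objective function.

**Theorem 4.1.** *Assume that $\Omega$ is compact and that some run of a reliable method on (1) uses only penalty parameters $\rho\le R$. Then (1) is $R$-tight.*

*Proof.* Suppose the contrary. By Lemma 4.1, there are a convex combination $\hat u=\sum_i\omega_iu_i$ of points of $C$ and a real number $\phi$ such that
$$\sum_i\omega_i\Big[v(u_i)+\frac R2\|u_i-\hat u\|^2\Big]<\phi<v(\hat u). \tag{21}$$
Choose $z\notin\Omega$ and replace $\Omega$ by $\Omega\cup\{z\}$. Modify the functions continuously, in a ball around $z$ that does not meet $\Omega$, so that $f(z)=\phi$ and $(h(z),g(z))=\hat u$.

We have $U(z)=\hat u+W\subseteq K$, so $c(z)=\hat u$. If $x\in\Omega$, then either $\|c(x)\|>\|\hat u\|$, or $c(x)=\hat u$ and $f(x)\ge v(\hat u)>\phi$. So $z$ is the only solution of (2) for the new problem.

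Let $x_i\in\Omega$ attain $v(u_i)$. For every $d\in W$ we have $u_i+d\in U(x_i)$. Therefore, for all $\lambda$ and $\rho\le R$,
$$\begin{aligned}\min_{x\in\Omega}L_\rho(x,\lambda)&\le\sum_i\omega_i\Big[v(u_i)+\lambda^T(u_i+d)+\frac\rho2\|u_i+d\|^2\Big]\\&=\sum_i\omega_i\Big[v(u_i)+\frac\rho2\|u_i-\hat u\|^2\Big]+\lambda^T(\hat u+d)+\frac\rho2\|\hat u+d\|^2.\end{aligned}$$
Choose $d$ so that $\hat u+d$ attains the minimum in $L_\rho(z,\lambda)$. By (21), $\min_\Omega L_\rho(\cdot,\lambda)<L_\rho(z,\lambda)$. Hence all the answers of the given run are admissible for the new problem, and the same run is possible there. Its iterates remain in the compact set $\Omega$, which does not contain $z$. This contradicts reliability. $\square$

The modification in this proof can be made smooth, so the theorem also holds within the class of smooth problems considered in [6]. Theorems 2.1, 3.1, 3.2, and 4.1 give the main characterization.

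**Corollary 4.1.** *If $\Omega$ is compact, the following statements are equivalent:*

*(i) problem (1) is tight;*

*(ii) some run of some reliable method on (1) has bounded penalty parameters;*

*(iii) for suitable $\kappa$ and $\{\delta_j\}$, every run of Algorithm 2.1 on (1) has bounded penalty parameters.*

*If the problem is subanalytic, one may take (17) and any $\kappa>0$ in (iii).*

When (C1) fails, the penalty parameter must tend to infinity. The next result shows that Algorithm 2.1 then increases it geometrically.

**Proposition 4.1.** *Assume that $\Omega$ is compact and (C1) fails. Then, in every run of Algorithm 2.1, the lengths of the cycles are bounded, and $E_k$ tends to zero R-linearly.*

*Proof.* By Theorem 4.1, all the cycles are finite. Suppose that their lengths tend to infinity along a subsequence of cycles. Along it $\rho\to\infty$, and we may assume that $u^0=c(y^0)$ converges to some $u'\in C$.

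Fix $j$. By the second test in (7), $u^i\to u'$ for all $i\le j$, and so $\lambda^j/\rho\to(j/2)u'$. Dividing (9) by $\rho$ and passing to the limit, we get
$$j\|u'\|^2+\|u'\|^2\le j\,(u')^Tu+\|u\|^2\quad\text{for all }u\in C.$$
Since $j$ is arbitrary, $(u')^T(u-u')\ge0$ on $C$. Thus $\hat u=u'\in C$, which contradicts Lemma 4.1. The last claim follows from $E_k\le2/\rho_k$. $\square$

For subanalytic problems, (C1) is generically the only obstruction. Given $b\in\mathbb R^{m+p}$, the *problem with right-hand side $b$* is obtained by replacing $(h,g)$ with $(h,g)-b$. The symbols $C$, $K$, and $v$ continue to refer to $b=0$.

**Theorem 4.2.** *Assume that (1) is subanalytic, and run Algorithm 2.1 with (17). For almost every right-hand side $b$, one of the following alternatives holds:*

*(a) (C1) holds and $\{\rho_k\}$ is bounded;*

*(b) (C1) fails, every reliable method uses unbounded penalty parameters, and $E_k$ tends to zero R-linearly.*

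*If $\Omega$ and $g_1,\dots,g_p$ are convex and $h$ is affine, then (a) holds for almost every $b$.*

*Proof.* Let $\Pi(b)$ be the projection of $b$ onto $K$. The residuals of the problem with right-hand side $b$ form the set $C-b$. By Lemma 4.1, (C1) holds exactly on
$$B=\{b\mid\Pi(b)\in C\}.$$
Outside $B$, alternative (b) follows from Theorem 4.1 and Proposition 4.1. If the constraints are convex, then $C=K$ and $B$ is the whole space. So, by Theorem 3.2, it remains to prove tightness for almost every $b\in B$.

By Carathéodory's theorem and (S1), the set $B$ and the function $\varphi=v\circ\Pi$ on $B$ are definable. By (S3), we may assume that $\varphi$ is defined and of class $C^2$ near $b$. Put $q=\Pi(b)$, and consider the subspace
$$V=\{e\mid q\pm te\in K\text{ for some }t>0\}.$$
For all sufficiently small $e\in V$ we have $q\pm e\in K$. This gives $(b-q)^Te=0$, and hence $\Pi(b+e)=q+e$. Thus $v(q+e)=\varphi(b+e)$. Let $\xi$ be the projection of $\nabla\varphi(b)$ onto $V$. There are $r,R>0$ such that
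$$|v(q+e)-v(q)-\xi^Te|\le\frac R2\|e\|^2\quad\text{for all }e\in V\text{ with }\|e\|\le r. \tag{22}$$
Since $v$ is bounded below, we may increase $R$ so that
$$v(q+e)+\frac R2\|e\|^2\ge v(q)+\xi^Te\quad\text{for all }e\in V. \tag{23}$$

Let $q=\sum_i\omega_iu_i$ be a convex combination with $u_i\in C$ and $\omega_i>0$. Both points $q\pm\omega_i(u_i-q)$ belong to $K$, so $u_i-q\in V$. Averaging (23) over these vectors gives (20) for the problem with right-hand side $b$. $\square$

**Remark.** Alternative (b) occurs in the counter-example of [6], restricted to $\Omega=[-2,2]$. Its two least infeasible points have different residuals, so (C1) fails. The exceptional right-hand sides in Theorem 4.2 also occur. Consider minimizing $x_1x_2$ subject to $x_1=0$ and $x_3-2=0$, with $\Omega=[-1,1]^3$. Here $\hat u=(0,-1)$, and $v(t,-1)=-|t|$ for $|t|\le1$. For any $R$, the points $(\pm t,-1)$ violate (20) if $t>0$ is small.

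**Counter-Example**

We show that some restriction on the data is needed in Theorem 3.2. *For every reliable method there is a problem with compact $\Omega$, $R$-tight for all $R>0$, on which a run with exact answers has unbounded penalty parameters.*

Let $n=3$, $f(x)=x_3$, and $h(x)=(x_1,x_2)$. Then $L_\rho(x,\lambda)$ is continuous in $x$ and strictly increasing in $x_3$. We build $\Omega$ in stages. At stage $s$ we have:

- a finite set $\Omega_s$ and a closed ball $B_s$;
- a point $z^s\in\Omega_s$ in the interior of $B_s$, with $z^s_1=0$, whose second coordinate is least in $\Omega_s$;
- a finite initial part of a run, whose answers are exact minimizers on $\Omega_s$.

We start with $z^0=(0,2,0)$, $\Omega_0=\{z^0\}$, the unit ball $B_0$ around $z^0$, and the empty run.

Given stage $s$, choose $a=z^s+(0,0,\tau)$ in the interior of $B_s$, with $\tau>0$. There is a closed ball $B_{s+1}\subseteq B_s$, with center $a$ and radius at most $2^{-s}$, on which $L_\rho(\cdot,\lambda)>L_\rho(z^s,\lambda)$ for the finitely many pairs $(\rho,\lambda)$ used so far. Choose $\beta,t>0$ such that $(s+1)t^2/2<\beta$ and the points
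$$z^{s+1}=a+(0,-\beta,\beta),\qquad a^\pm=a+(\pm t,-\beta,0)$$
lie in the interior of $B_{s+1}$. Add these three points to $\Omega_s$ to obtain $\Omega_{s+1}$. The previous answers remain exact.

For the new problem, $\hat u=h(z^{s+1})$ is the midpoint of $h(a^+)$ and $h(a^-)$, and (20) fails with $R=s+1$. Continue the run with exact answers on $\Omega_{s+1}$. By Theorem 4.1, after finitely many further iterations it has used some $\rho>s+1$. This completes stage $s+1$.

Let $z^\infty=\lim z^s$ and $\Omega=\{z^\infty\}\cup\bigcup_s\Omega_s$. Since $\Omega\setminus\Omega_s\subseteq B_{s+1}$, the set $\Omega$ is compact and all the answers are exact on it. The resulting run has unbounded penalty parameters. However, $z^\infty_1=0$, and $z^\infty_2$ is positive and strictly smaller than the second coordinate of every other point of $\Omega$. So $\hat u=h(z^\infty)$ is an extreme point of $K$, and the problem is $R$-tight for all $R>0$.

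## 5 Results under linear constraints

For convex quadratic programs, the residuals converge linearly to the least violation [7]. We now prove a generic counterpart for objective functions that may be nonconvex and nonsmooth. It concerns the trial points themselves.

**Theorem 5.1.** *Assume that $\Omega$ is a polytope, $h$ and $g$ are affine, and the restriction of $f$ to $\Omega$ is Lipschitz continuous and subanalytic. For almost every right-hand side $b$ there exists $\bar\rho$ with the following property. If Algorithm 2.1 is run with (17), $\rho_1\ge\bar\rho$, and $\varepsilon_j=O(2^{-j})$, then the penalty parameter is never increased and*
$$\|c(y^j)-\bar u\|+|f(y^j)-f^*|=O\big((3/5)^{j/2}\big),$$
*where $c$, $\bar u$, and $f^*$ correspond to the problem with right-hand side $b$.*

*Proof.* Here $C=K$ is a polyhedron. By Hoffman's bound [13], the solution sets of a system of linear inequalities, when nonempty, depend Lipschitz continuously on its right-hand side. Hence $v$ is Lipschitz continuous on $K$, say with constant $\Lambda$.

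Take $b$ as in the proof of Theorem 4.2, and such that the Lipschitz map $\Pi$ is differentiable at $b$. We keep the notation $q$, $V$, $\xi$, $r$, and $R$. Then $\bar u=q-b$ is orthogonal to $V$, and $f^*=v(q)$. We write $e_V$ and $e_\perp$ for the components of a vector $e$ in $V$ and $V^\perp$.

The cone $\mathcal T$ generated by $K-q$ is closed, $V=\mathcal T\cap(-\mathcal T)$, and $\bar u^Te\ge0$ on $\mathcal T$. Suppose that $e\in\mathcal T$ and $\bar u^Te=0$. Then $\Pi(b+te)=q+te$ for small $t>0$. By differentiability, $\Pi(b-te)=q-te+o(t)$, so $-e\in\mathcal T$ and $e\in V$. Thus $\bar u^Te$ is positive on the nonzero vectors of the closed cone $\mathcal T\cap V^\perp$. Consequently, there is $\sigma>0$ such that
$$\bar u^Te\ge\sigma\|e_\perp\|\quad\text{for all }e\in\mathcal T. \tag{24}$$
By (22) and the Lipschitz continuity of $v$,
$$v(q+e)\ge f^*+\xi^Te-\frac R2\|e\|^2-\Lambda\|e_\perp\| \tag{25}$$
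for $e\in K-q$ with $\|e\|\le r$. After increasing $R$, this holds for all $e\in K-q$. By (24) and (25), $\eta_R(\hat\lambda)=0$ for $\hat\lambda=-\xi+(\Lambda/\sigma)\bar u$.

Take $\bar\rho\ge\max\{4R,2\}$ as in Theorem 3.2(a), so that the first cycle never ends. We use the notation of the proof of Lemma 3.1. By (13) with $\eta=0$, the sequence $\{\nu^j\}$ is bounded and $e^j\to0$. Define $w^j=\xi+\nu^j_V$.

For large $j$ we have $\sigma T_j\ge\Lambda+\|\nu^j\|$. Since $f(y^j)\ge v(q+e^j)$, the relations (12), (24), and (25) give the first inequality below. The second one follows from (22) and from (9), applied to a point that attains $v(q+d)$:
$$(w^j)^Te^j+\frac{3\alpha}4\|e^j\|^2\le Q_j\le\varepsilon_j+(w^j)^Td+\frac{5\alpha}4\|d\|^2 \tag{26}$$
for all $d\in V$ with $\|d\|\le r$.

The left-hand side of (26) tends to zero. If $\{w^j\}$ had a nonzero limit point, a suitable fixed $d$ would make the right-hand side tend to a negative number along a subsequence. Hence $w^j\to0$, and for large $j$ we may take $d=-2w^j/(5\alpha)$. Since $w^{j+1}=w^j+\alpha e^j_V$, (26) then gives
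$$\|w^{j+1}\|^2+\frac{\alpha^2}2\|e^j\|^2\le\frac35\|w^j\|^2+2\alpha\varepsilon_j.$$
Therefore $\|w^j\|^2$ and $\|e^j\|^2$ are $O((3/5)^j)$.

Finally, $c(y^j)$ is obtained from $u^j$ by taking the positive parts of its last $p$ components. This operation is nonexpansive and leaves $\bar u$ unchanged, so $\|c(y^j)-\bar u\|\le\|e^j\|$. By the Lipschitz continuity of $v$, (C1), and (12),
$$-\Lambda\|e^j\|\le f(y^j)-f^*\le\varepsilon_j+\|\nu^j\|\,\|e^j\|.$$
This proves the estimate. $\square$

## 6 Final Remarks

The optimality property established in [6] does not require giving up the multipliers on every infeasible problem. For compact $\Omega$ and the methods of Definition 4.1, it is compatible with bounded penalty parameters exactly when the problem is tight. On subanalytic problems, Algorithm 2.1 with (17) keeps the penalty parameter bounded whenever any reliable method can do so.

Three limitations should be kept in mind. First, the lower bounds $D_j$ rely on the global solution of the subproblems, and we make no claim about local solvers. Second, as in the convex theory, the multipliers may be unbounded. This does not affect the curvature bound of the subproblems when the constraints are affine, but it may do so otherwise. Third, we have not tried to minimize the number of subproblems. With (17), cycles may be very long if (C1) holds but the problem is not tight. The practical choice of $\{\delta_j\}$ would require a numerical study.

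## References

[1] R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt, On Augmented Lagrangian methods with general lower-level constraints, *SIAM Journal on Optimization* 18, pp. 1286–1309, 2007.

[2] R. Andrews, J. Carpentier, and A. Taylor, Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms, arXiv:2506.22428, 2025.

[3] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

[4] E. G. Birgin, A. De Marchi, and P. Mehlitz, Elastically safeguarded augmented Lagrangian methods, arXiv:2607.02697, 2026.

[5] E. G. Birgin, C. A. Floudas, and J. M. Martínez, Global minimization using an Augmented Lagrangian method with variable lower-level constraints, *Mathematical Programming* 125, pp. 139–162, 2010.

[6] E. G. Birgin, J. M. Martínez, and L. F. Prudente, Optimality properties of an Augmented Lagrangian method on infeasible problems, *Computational Optimization and Applications* 60, pp. 609–631, 2015.

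[7] A. Chiche and J. Ch. Gilbert, How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem, *Journal of Convex Analysis* 23, pp. 425–459, 2016.

[8] Y.-H. Dai and L. Zhang, Optimization with least constraint violation, arXiv:2010.02493, 2020.

[9] Y.-H. Dai and L. Zhang, The augmented Lagrangian method can approximately solve convex optimization with least constraint violation, *Mathematical Programming* 200, pp. 633–667, 2023.

[10] M. V. Dolgopolik, Convergence analysis of primal-dual augmented Lagrangian methods and duality theory, arXiv:2409.13974, 2024.

[11] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Mathematical Journal* 84, pp. 497–540, 1996.

[12] M. L. N. Gonçalves, J. G. Melo, and L. F. Prudente, Augmented Lagrangian methods for nonlinear programming with possible infeasibility, *Journal of Global Optimization* 63, pp. 297–318, 2015.

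[13] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards* 49, pp. 263–265, 1952.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[15] M. Neuenhofen and E. Kerrigan, Solving problems with inconsistent constraints with a modified augmented Lagrangian method, arXiv:2012.10673, 2020.

[16] R. T. Rockafellar, Augmented Lagrange multiplier functions and duality in nonconvex programming, *SIAM Journal on Control* 12, pp. 268–285, 1974.

[17] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.
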